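# A Three-Quarters Threshold for the Least Squares Approximation in Sparse Cox Regression with Gaussian Inactive Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide-and-conquer algorithm of Wang et al. (2018) fits an adaptive LASSO Cox model by penalizing a least squares approximation (LSA) to the partial likelihood, centred at the unpenalized estimator. We ask how many covariates this approximation tolerates. We take $N$ subjects, a fixed number of bounded active covariates, and inactive covariates that are Gaussian given the active ones, with a linear mean. The total dimension $p$ is $o(N/\log N)$ and at most the subset size, and the penalty is tuned in the usual oracle range. If the conditional covariance is constant, the unpenalized estimator has a bias of order $p/N$, which matters once $p$ is of order $N^{1/2}$. The LSA cancels this bias and leaves one of order $(p/N)^2$, whose coefficient we compute. The oracle property therefore holds for $p=o(N^{3/4})$. This condition is necessary whenever the coefficient is nonzero, as it is for almost every regression parameter under covariate-independent censoring. Heteroscedastic inactive covariates can return the threshold to $N^{1/2}$. The directly penalized partial likelihood keeps the oracle property throughout.

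*Key words:* Adaptive LASSO; Cox proportional hazards model; divide-and-conquer; diverging dimension; least squares approximation.

## 1. Introduction

Penalized Cox regression is expensive in a large cohort because the penalized fit requires many passes through the data. The least squares approximation (LSA) of Wang and Leng (2007) avoids this cost. It expands the log likelihood to second order at its unpenalized maximizer and penalizes the resulting quadratic. Wang et al. (2018) built their $\mathrm{DAC}_{\rm lin}$ algorithm on this idea. They compute the unpenalized estimator by Newton steps over $K$ subsets and then solve one adaptive LASSO problem (Zhang and Lu, 2007) of size $p$. Their theory keeps $p$ fixed, while their application has several hundred covariates.

Quadratic approximation of submodel fits goes back to Lawless and Singhal (1978), and Leng and Li (2010) extended the LSA to a diverging dimension. The usual justification passes the root-$N$ normality of the unpenalized estimator on to the penalized one. That route generally ends near $p=N^{1/2}$, where the bias of maximum likelihood becomes as large as its standard error (Portnoy, 1988). When $p$ is proportional to $N$, the bias appears as an inflation of the coefficients, in logistic regression (Sur and Candès, 2019) and in Cox regression (Coolen et al., 2017; Zhang et al., 2022). For general smooth Z-estimators, a jackknife correction extends normality to $p$ of nearly order $N^{2/3}$ (Lin et al., 2024). Penalizing the partial likelihood directly meets no such barrier (Bradic et al., 2011). To our knowledge, the dimension at which the LSA itself fails has not been determined.

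In this paper, we determine it for Cox models with a fixed number of bounded active covariates and conditionally Gaussian inactive covariates. In the homoscedastic case the LSA remains valid well after the estimator at its centre has failed. With no bias correction, it has the oracle property for $p=o(N^{3/4})$, and this exponent cannot be improved. The reason is an identity for the partial likelihood: the trace of its Hessian with respect to the linear predictor is essentially the number of failures, whatever the coefficients. We also show that heteroscedasticity can destroy the cancellation. The proofs use the leave-one-out method of El Karoui et al. (2013) and one step of the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

Section 2 gives the setting and the results. Section 3 illustrates the size of the effects, and Section 4 discusses a remedy and the limitations. All proofs are in the Appendix.

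## 2. Methods

### 2.1 Notation and Settings

We observe $N$ independent copies of $(X,\Delta,Z)$, where $X=T\wedge C$, $\Delta=I(T\le C)$ and $Z\in\mathbb R^p$ is time-independent. The sample is divided at random into $K$ subsets of size $n=N/K$, with $K=1$ allowed. Let $\mathcal A$ be the active set, $s=|\mathcal A|$, $q=p-s\ge1$ and $V=Z_{\mathcal A}$. Let $\beta_*\in\mathbb R^s$ be the vector of nonzero coefficients.

Let $N\ell(\beta)$ be the sum of the $K$ subset log partial likelihoods. Write $\tilde\beta$ for its maximizer and $\hat A=-\nabla^2\ell(\tilde\beta)$. Step (ii) of $\mathrm{DAC}_{\rm lin}$ is Newton's method for $\ell$, started from the fit to the first subset. We first take it to have converged, and treat a fixed number of steps in Section 2.3. For a fixed $\gamma>0$, define

$$
\hat\beta_{\rm LSA}=\arg\min_\beta\Big\{\tfrac12(\beta-\tilde\beta)^\top\hat A(\beta-\tilde\beta)+\lambda\sum_j\frac{|\beta_j|}{|\tilde\beta_j|^\gamma}\Big\},\qquad
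\hat\beta_{\rm PL}=\arg\min_\beta\Big\{-\ell(\beta)+\lambda\sum_j\frac{|\beta_j|}{|\tilde\beta_j|^\gamma}\Big\}.
$$

The oracle estimator $\hat\beta_{\rm or}\in\mathbb R^s$ maximizes $\ell$ using only the covariates $V$. We assume the following as $N\to\infty$.

**(C1)** The law of $(V,T,C)$ is fixed. The vector $V$ is bounded and has a nonsingular covariance matrix. Given $(V,C)$, the cumulative hazard of $T$ is $\Lambda_0(t)e^{\beta_*^\top V}$, with $\Lambda_0$ continuous and $0<\Lambda_0(1)<\infty$. Also $C\le1$, and $P(C=1\mid V)$ is bounded away from zero.

**(C2)** The inactive covariates are $Z_{\mathcal A^c}=\Gamma V+\omega(V)\Sigma^{1/2}\xi$, where $\xi\sim\mathcal N(0,I_q)$ is independent of $(V,T,C)$. The fixed function $\omega$ is bounded away from zero and infinity. The row norms of $\Gamma$, the diagonal of $\Sigma$ and the operator norm of $\Sigma^{-1}$ are bounded.

**(C3)** $K=o(N^{1/2})$, $p\le n$ and $p\log N=o(N)$.

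**(C4)** $N^{1/2}\lambda\to0$ and $(N/\log N)^{(1+\gamma)/2}\lambda\to\infty$.

Put $w=e^{\beta_*^\top V}$, $\Lambda=w\Lambda_0(X)$ and $M=\Delta-\Lambda$. Define the risk-set expectation and the failure measure by

$$
E_t(g)=\frac{E\{g\,wI(X\ge t)\}}{E\{wI(X\ge t)\}},\qquad d\nu(t)=E\{wI(X\ge t)\}\,d\Lambda_0(t),\qquad 0\le t\le 1.
$$

Let $\mathrm{Cov}_t$ denote covariance under $E_t$. The information matrix $A=\int\mathrm{Cov}_t(V,V)\,d\nu$ is positive definite, and

$$
N^{1/2}(\hat\beta_{\rm or}-\beta_*)\to\mathcal N(0,A^{-1}).\tag{2.1}
$$

An estimator has the *oracle property* if its support equals $\mathcal A$ with probability tending to one and its active part has the limit (2.1).

### 2.2 The Dimension Threshold

Let $d=\sum_i\Delta_i$, and let $\tau=q/d$ be the number of inactive covariates per failure. Thus $\tau$ is of order $q/N$. Define

$$
b=-A^{-1}\!\int\mathrm{Cov}_t(V,M)\,d\nu,\qquad Q=M+b^\top V,\qquad
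c=A^{-1}\!\int\mathrm{Cov}_t\Big\{V,\ \tfrac12(Q-E_tQ)^2-\Lambda\Big\}\,d\nu .
$$

**Theorem 1.** *Assume (C1)–(C4) with $\omega\equiv1$. Then:*

*(i) With probability tending to one, $\tilde\beta$ exists and both $\hat\beta_{\rm LSA}$ and $\hat\beta_{\rm PL}$ have support $\mathcal A$.*

*(ii) $\hat\beta_{{\rm PL},\mathcal A}-\hat\beta_{\rm or}=o_p(N^{-1/2})$.*

*(iii) $\tilde\beta_{\mathcal A}+\Gamma^\top\tilde\beta_{\mathcal A^c}-\hat\beta_{\rm or}=\tau b+o_p(\tau+N^{-1/2})$.*

*(iv) $\hat\beta_{{\rm LSA},\mathcal A}-\hat\beta_{\rm or}=\tau^2c+o_p(\tau^2+N^{-1/2})$.*

The combination in (iii) is the unpenalized coefficient of $V$ after the inactive covariates have been residualized on $V$. It equals $\tilde\beta_{\mathcal A}$ when $\Gamma=0$. The next result shows that the leading terms in (iii) and (iv) are really present.

**Proposition 1.** *Under (C1), $\beta_*^\top Ab>0$, so $b\ne0$. Suppose also that $C$ is independent of $V$, and hold their laws and $\Lambda_0$ fixed. Then $c=-\kappa\beta_*+O(|\beta_*|^2)$ as $\beta_*\to0$, for some $\kappa>0$, and $c\neq0$ for Lebesgue-almost every $\beta_*$.*

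To see why (iv) has no term of order $\tau$, regard the negative log partial likelihood as a function $L$ of the $N$ linear predictors. If $\pi_{ei}$ is the conditional probability that subject $i$ is the one to fail at the $e$th failure time, then

$$
\operatorname{tr}\nabla^2L=d-\sum_e\sum_i\pi_{ei}^2=d-O(K).\tag{2.2}
$$

Fitting the inactive covariates adds nearly independent noise of variance about $\tau$ to the linear predictors. The leading error of the LSA is proportional to $\tau$ times the derivative of $\operatorname{tr}\nabla^2L$ in the direction of $V$. By (2.2), that derivative is negligible. When the noise is heteroscedastic, a weighted trace replaces (2.2), and the first-order term can survive.

**Theorem 2.** *Assume (C1)–(C4). Parts (i) and (ii) of Theorem 1 continue to hold, and*

$$
\hat\beta_{{\rm LSA},\mathcal A}-\hat\beta_{\rm or}=\frac qN\,c_\omega+o_p\Big(\frac qN+N^{-1/2}\Big),\qquad
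c_\omega=\frac{A^{-1}\int\mathrm{Cov}_t(V,\omega^2)\,d\nu}{2\int E_t(\omega^2)\,d\nu}.
$$

For example, $c_\omega\ne0$ whenever $\omega^2$ is a nonconstant affine function of $V$. Combining the theorems with (2.1), along subsequences if necessary, gives the thresholds.

**Corollary 1.** *Assume (C1)–(C4). The estimator $\hat\beta_{\rm PL}$ has the oracle property. If $\omega\equiv1$, then $\hat\beta_{\rm LSA}$ has it when $p=o(N^{3/4})$, and only then if $c\ne0$. If $c_\omega\ne0$, then $\hat\beta_{\rm LSA}$ has it if and only if $p=o(N^{1/2})$.*

### 2.3 Number of Iterations and Interval Coverage

**Proposition 2.** *Replace $\tilde\beta$, wherever it occurs, by the $\mathcal I$th Newton iterate of $\mathrm{DAC}_{\rm lin}$, with $\mathcal I\ge1$ fixed. If $(p/n)^{\mathcal I}\le N^{-1/2-\epsilon}$ for some $\epsilon>0$, then Theorems 1 and 2 remain valid.*

Wang et al. recommend $\mathcal I=2$. Under the conditions of Theorem 1, their algorithm with that choice has the oracle property whenever $Kp\le N^{3/4-\epsilon}$.

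Their intervals use the inverse of $\hat A_{\mathcal{AA}}$, and the proofs show that $\hat A_{\mathcal{AA}}\to A$ in probability. In the setting of Theorem 1, suppose that $N^{1/2}\tau^2\to h<\infty$. The interval for the $j$th active coefficient with normal critical value $z$ then has limiting coverage

$$
\Phi(z-\mu_j)-\Phi(-z-\mu_j),\qquad \mu_j=hc_j/\{(A^{-1})_{jj}\}^{1/2}.
$$

## 3. Numerical Illustration

Suppose that all censoring occurs at time 1, and put $y=\Lambda_0(1)$. Formula (5.11) below gives, to first order in $\beta_*$,

$$
b\approx\frac{1-(1+y)e^{-y}}{1-e^{-y}}\,\beta_*,\qquad c\approx-b-\frac{y^2e^{-y}}{4(1-e^{-y})}\,\beta_* .
$$

With weak effects and little censoring, the unpenalized estimator is therefore inflated by about the factor $1+\tau$. The LSA estimator is deflated by about $1-\tau^2$.

We ran no new simulations, but the scale of the cancellation can be compared with Table 3 of Wang et al. With $p=200$ and a true coefficient of $0.8$, the product $0.8\tau$ is about $5\times10^{-4}$. The reported biases of their two-iteration LSA estimator and of the directly penalized estimator differ by at most $0.1\times10^{-4}$. This is only suggestive. Their design does not satisfy (C1), both estimators were tuned by BIC, and their other tables show larger differences at the highest correlation.

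## 4. Discussions

Under our conditions the LSA selects the correct model on both sides of the threshold. Its failure is confined to the estimated coefficients and can be repaired cheaply. One Newton step for $\ell$ in the selected model squares the distance to $\hat\beta_{\rm or}$, because that model has fixed dimension. One extra pass through the data therefore extends the oracle property to $p=o(N^{7/8})$ under Theorem 1, and to $p=o(N^{3/4})$ under Theorem 2.

The extra pass matters most for heteroscedastic designs. Comorbidity indicators whose prevalence varies with risk are a natural example, although they fall outside (C2).

We have not treated non-Gaussian inactive covariates, time-dependent covariates, a growing active set, or tuning by BIC. Identity (2.2) does not involve the covariate distribution. We therefore expect the exponent $3/4$ to hold for many non-Gaussian homoscedastic designs, but we have not proved this.

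## 5. Appendix

We write $|\cdot|$, $\|\cdot\|_r$ and $\|\cdot\|$ for the Euclidean, $\ell_r$ and operator norms. The symbol $\lesssim$ hides a constant that does not depend on $N$.

### 5.1 The loss as a function of the linear predictor

Let $V$ and $Z$ also denote the design matrices. Let $W$ have rows $W_i=\omega(V_i)\xi_i$, and put $U=[V,W]$ and $\Omega=\operatorname{diag}\{\omega(V_i)\}$. Then $Z\beta=V\hat\beta_{\rm or}+U\theta$, where

$$
\theta_V=\beta_{\mathcal A}+\Gamma^\top\beta_{\mathcal A^c}-\hat\beta_{\rm or},\qquad\theta_W=\Sigma^{1/2}\beta_{\mathcal A^c}.
$$

For each failing subject $e$, let $\pi_{ei}$ be proportional to $\exp(\hat\beta_{\rm or}^\top V_i)$ on the risk set of $e$ within its subset, and zero elsewhere, with $\sum_i\pi_{ei}=1$. Up to a constant, $-N\ell(\beta)=L(U\theta)$, where

$$
L(\delta)=\sum_e\Big\{\log\sum_i\pi_{ei}e^{\delta_i}-\delta_e\Big\}.
$$

Put $\hat\Lambda_i=\sum_e\pi_{ei}$, $\hat M=(\Delta_i-\hat\Lambda_i)_i=-\nabla L(0)$ and $H=\nabla^2L(0)$. The oracle score equation is $V^\top\hat M=0$.

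We condition on $\mathcal G=\sigma\{(V_i,X_i,\Delta_i):i\le N\}$ and the partition. These determine $L$ and are independent of the $\xi_i$. Since $n\ge N^{1/2}$ eventually, the Vapnik–Chervonenkis inequality and a union bound apply to all subsets at once. They show that risk-set averages of any fixed bounded function of $(V,X,\Delta)$ converge uniformly over times and subsets. The martingale argument of Andersen and Gill (1982) then gives (2.1), and $\max_i|\hat\Lambda_i-\Lambda_i|=o_p(1)$. We work on a $\mathcal G$-event, of probability tending to one, on which $\pi_{ei}\lesssim1/n$ and $d\gtrsim N$. In particular $\hat\Lambda_i\lesssim1$.

**Lemma 1.** *For fixed $l\ge2$ and exponents with $\sum_j1/r_j=1$,*

$$
|D^lL(\delta)[h_1,\dots,h_l]|\lesssim e^{2\|\delta\|_\infty}\prod_j\|h_j\|_{r_j}.\tag{5.1}
$$

*Moreover $\operatorname{tr}\nabla^2L(\delta)=d-R(\delta)$, where for fixed $l\ge0$,*

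$$
|D^lR(\delta)[h_1,\dots,h_l]|\lesssim Ke^{2\|\delta\|_\infty}\prod_j\|h_j\|_\infty.\tag{5.2}
$$

*Proof.* Let $\pi_{ei}(\delta)\propto\pi_{ei}e^{\delta_i}$ be the tilted probabilities. They are at most $e^{2\|\delta\|_\infty}\pi_{ei}$. The derivative in (5.1) is the sum over $e$ of the joint cumulants of $h_1,\dots,h_l$ under $\pi_e(\delta)$. Apply Hölder's inequality within each risk set and then over $e$, and use $\hat\Lambda_i\lesssim1$.

Next, $R(\delta)=\sum_{e,i}\pi_{ei}(\delta)^2\lesssim e^{2\|\delta\|_\infty}d/n$, and $d/n\le K$. Differentiating $\pi_{ei}(\delta)$ in direction $h$ multiplies it by $h_i$ minus the mean of $h$ under $\pi_e(\delta)$. Repeating this gives (5.2). ∎

Fix a column $v$ of $V$, and define

$$
f(\delta)=v^\top\nabla L(\delta),\qquad F(\delta)=\delta^\top\nabla f(\delta)-f(\delta),\qquad B=\nabla^2f(0).
$$

Then $f(0)=0$ and $\nabla F(\delta)=\nabla^2f(\delta)\delta$. By (5.1), $\|H\|+\|B\|\lesssim1$, and for $\|\delta\|_\infty\le1$,

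$$
\begin{aligned}
|F(\delta)-\tfrac12\delta^\top B\delta|&\lesssim\|\delta\|_\infty|\delta|^2,\\
|\nabla F(\delta)-B\delta|+|\nabla L(\delta)+\hat M-H\delta|&\lesssim\|\delta\|_4^2,\\
\|\nabla^2F(\delta)-B\|+\|\nabla^2L(\delta)-H\|&\lesssim\|\delta\|_\infty.
\end{aligned}\tag{5.3}
$$

Let $\bar v_e=\sum_i\pi_{ei}v_i$. The matrices $H$ and $B$ are block diagonal over subsets. Within a block they differ entrywise by $O(1/n)$ from the diagonal matrices with entries $\hat\Lambda_i$ and $\sum_e\pi_{ei}(v_i-\bar v_e)$.

Put $\hat b=-(V^\top HV)^{-1}V^\top H\hat M$ and $\hat Q=\hat M+V\hat b$. The uniform convergence above, together with $E(M^2\mid V)=E(\Lambda\mid V)$, gives the following limits in probability:

$$
\begin{gathered}
V^\top HV/N\to A,\qquad \hat b\to b,\qquad|\hat M|^2/d\to1,\\
\operatorname{tr}(\Omega^2H)/N\to\int E_t(\omega^2)\,d\nu,\qquad|\Omega\hat M|^2/N\to\int E_t(\omega^2)\,d\nu,\\
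\operatorname{tr}(\Omega^2B)/N\to\int\mathrm{Cov}_t(v,\omega^2)\,d\nu,\qquad\operatorname{tr}(BH)/N\to\int\mathrm{Cov}_t(v,\Lambda)\,d\nu,\\
\hat Q^\top B\hat Q/N\to\int\mathrm{Cov}_t\{v,(Q-E_tQ)^2\}\,d\nu.
\end{gathered}\tag{5.4}
$$

Finally, let $S$ be a symmetric $\mathcal G$-measurable matrix with $\|S\|\lesssim1$. The concentration of Gaussian quadratic forms and a net of the unit sphere give, in operator norm,

$$
U^\top SU=\operatorname{diag}\{V^\top SV,\ \operatorname{tr}(\Omega^2S)I_q\}+O_p(\sqrt{Nq}).\tag{5.5}
$$

Hence $\|U\|=O_p(\sqrt N)$, and $U^\top HU\gtrsim NI$ with probability tending to one. Also $\max_i|W_i|=O_p(\sqrt{q+\log N})$ and $|U^\top\hat M|=O_p(\sqrt{Nq})$.

### 5.2 Uniform control of the fitted predictors

Choose a smooth function $\psi$ that equals $\exp$ on $[-2,2]$, with $\psi''$ bounded away from zero and infinity and $\psi'''$ bounded. Define

$$
\bar L(\delta)=\sum_e\Big[\min_\alpha\Big\{\sum_i\pi_{ei}\psi(\delta_i-\alpha)+\alpha-1\Big\}-\delta_e\Big].
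$$

Then $\bar L=L$ on $\{\|\delta\|_\infty\le1\}$. If $\alpha_e$ is the minimizing value, then

$$
h^\top\nabla^2\bar L(\delta)h=\sum_e\min_\alpha\sum_i\pi_{ei}\psi''(\delta_i-\alpha_e)(h_i-\alpha)^2.
$$

So $\nabla^2\bar L$ lies between two fixed positive multiples of $H$ everywhere. Its diagonal entries are $O(1)$, and its other entries are $O(1/n)$ within subsets and zero between them. Differentiating once more gives

$$
|D^3\bar L[h_1,h_2,h_3]|\lesssim|h_1||h_2|\|h_3\|_\infty.\tag{5.6}
$$

Let $U^{(i)}$ be $U$ with $W_i$ set to zero. Let $\theta^{(i)}$ minimize $\bar L(U^{(i)}\theta)$, and set it to zero if there is no unique minimizer. Given $\mathcal G$, it is independent of $W_i$.

**Lemma 2.** *With probability tending to one, $L(U\theta)$ has a unique minimizer $\tilde\theta$. With $\tilde\delta=U\tilde\theta$,*

$$
|\tilde\theta|=O_p(\sqrt\tau),\qquad\|\tilde\delta\|_\infty+\sqrt N\max_i|\tilde\theta-\theta^{(i)}|=O_p(\sqrt{\tau\log N})=o_p(1).
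$$

*Proof.* All bounds in this proof are uniform in $i$. Since $\|U-U^{(i)}\|=o_p(\sqrt N)$, the functions $\bar L(U\theta)$ and $\bar L(U^{(i)}\theta)$ are all strongly convex with modulus of order $N$. Their gradients at zero are $O_p(\sqrt{Nq})$. So $\theta^{(i)}$ and the minimizer $\bar\theta$ of $\bar L(U\theta)$ are $O_p(\sqrt\tau)$. By independence,

$$
\eta_i:=W_i^\top\theta_W^{(i)}=O_p(\sqrt{\tau\log N}).
$$

Put $\delta^{(i)}=U^{(i)}\theta^{(i)}$. The entrywise bounds on the Hessian and $q\le n$ give

$$
|\partial_i\bar L(\delta^{(i)})|\lesssim1+|\delta_i^{(i)}|+|\delta^{(i)}|/\sqrt n=O_p(1).
$$

The vector $U\theta^{(i)}$ differs from $\delta^{(i)}$ only by $\eta_i$ in coordinate $i$, and $U^{(i)\top}\nabla\bar L(\delta^{(i)})=0$. Therefore

$$
|U^\top\nabla\bar L(U\theta^{(i)})|\lesssim\|U\||\eta_i|+|W_i||\partial_i\bar L(\delta^{(i)})|=O_p(\sqrt{N\tau\log N}).
$$

Strong convexity gives $\sqrt N|\bar\theta-\theta^{(i)}|=O_p(\sqrt{\tau\log N})$. It follows that

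$$
|(U\bar\theta)_i|\le|V_i^\top\theta_V^{(i)}|+|\eta_i|+\|U\||\bar\theta-\theta^{(i)}|=O_p(\sqrt{\tau\log N}).
$$

Thus $\bar L=L$ near $U\bar\theta$. Since $L(U\theta)$ is convex and has a positive definite Hessian at $\bar\theta$, this point is its unique minimizer. ∎

### 5.3 Selection and the proof of Theorem 2

Put $\tilde H=\nabla^2L(\tilde\delta)$, so that $\hat A=Z^\top\tilde HZ/N$. Define

$$
\beta^\circ=\hat\beta_{\rm or}+(V^\top\tilde HV)^{-1}V^\top\tilde H\tilde\delta .
$$

This is the minimizer of the unpenalized LSA criterion over vectors supported on $\mathcal A$. Lemma 2 and (5.3) give $\hat A_{\mathcal{AA}}\to A$ and $\beta^\circ-\hat\beta_{\rm or}=O_p(\sqrt\tau)$.

**Lemma 3.** *With probability tending to one, both penalized estimators have support $\mathcal A$. Moreover $\hat\beta_{{\rm LSA},\mathcal A}=\beta^\circ+O_p(\lambda)$ and $\hat\beta_{{\rm PL},\mathcal A}=\hat\beta_{\rm or}+O_p(\lambda)$.*

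*Proof.* Let $\zeta=W^\top\tilde H\{\tilde\delta-V(\beta^\circ-\hat\beta_{\rm or})\}/N$. Multiplying $W$ on the right by an orthogonal matrix preserves its law and leaves $\tilde\delta$ unchanged. Hence $\tilde\theta_W$, $\zeta$ and $W^\top\hat M/N$ are spherically symmetric in $\mathbb R^q$. Each has norm $O_p(\sqrt\tau)$. By (C2) and concentration on the sphere,

$$
\|\tilde\beta_{\mathcal A^c}\|_\infty+\|\Sigma^{1/2}\zeta\|_\infty+\|\Sigma^{1/2}W^\top\hat M/N\|_\infty=O_p(\sqrt{\log N/N}).
$$

The squared Frobenius norm of $\Sigma^{-1/2}\Gamma$ is $O(q)$. Spherical symmetry therefore also gives $\Gamma^\top\tilde\beta_{\mathcal A^c}=O_p(\sqrt\tau)$, and so $\tilde\beta_{\mathcal A}\to\beta_*$.

Let $\varsigma_j=\operatorname{sign}(\beta_{*j})/|\tilde\beta_j|^\gamma$ for $j\in\mathcal A$. Consider the vector supported on $\mathcal A$ with active part $\beta^\circ-\lambda\hat A_{\mathcal{AA}}^{-1}\varsigma$. With probability tending to one it has the correct signs and satisfies the active optimality equations of the LSA problem.

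The columns of $Z$ have norm $O_p(\sqrt N)$ uniformly. So the inactive part of the gradient of the quadratic is $-\Sigma^{1/2}\zeta+O_p(\lambda)$, uniformly over coordinates. By (C4), every inactive threshold $\lambda/|\tilde\beta_j|^\gamma$ is of larger order than $\lambda+\sqrt{\log N/N}$. The inactive optimality conditions hold, and strict convexity shows that this vector is $\hat\beta_{\rm LSA}$.

For $\hat\beta_{\rm PL}$, the solution restricted to $\mathcal A$ is $\hat\beta_{\rm or}+O_p(\lambda)$. The inactive gradient there is $-\Sigma^{1/2}W^\top\hat M/N+O_p(\lambda)$, and the same comparison applies. ∎

This proves parts (i) and (ii) of Theorem 1 for general $\omega$. The score equation gives $f(\tilde\delta)=0$, so

$$
v^\top\tilde HV(\beta^\circ-\hat\beta_{\rm or})=v^\top\tilde H\tilde\delta=F(\tilde\delta).\tag{5.7}
$$

Since $V^\top\tilde HV/N\to A$ and $\lambda=o(N^{-1/2})$, it remains to evaluate $F(\tilde\delta)$ for each column $v$.

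*Proof of Theorem 2.* The score equations can be written $U^\top\bar HU\tilde\theta=U^\top\hat M$, where $\bar H$ is the average of $\nabla^2L$ between $0$ and $\tilde\delta$. By Lemma 2 and (5.3), $\|\bar H-H\|=o_p(1)$. Hence (5.5) gives

$$
\tilde\theta_V=o_p(\sqrt\tau),\qquad\tilde\theta_W=W^\top\hat M/\operatorname{tr}(\Omega^2H)+o_p(\sqrt\tau).
$$

Apply (5.3), and then (5.5) with $S=B$, to obtain

$$
F(\tilde\delta)=\frac{\operatorname{tr}(\Omega^2B)\,|W^\top\hat M|^2}{2\{\operatorname{tr}(\Omega^2H)\}^2}+o_p(q).
$$

The ratio $|W^\top\hat M|^2/|\Omega\hat M|^2$ has the $\chi^2_q$ law, so it equals $q+o_p(\sqrt N)$. The theorem follows from (5.4) and (5.7). ∎

### 5.4 Proof of Theorem 1(iii) and (iv)

Now $\omega\equiv1$. Put

$$
\sigma=\sqrt q\,|\hat M|/d,\qquad m=\tau\hat Q,\qquad\rho=\tau+N^{-1/2}.
$$

Then $\sigma^2=\tau\{1+o_p(1)\}$, $\|m\|_\infty=O_p(\tau)$ and $V^\top Hm=0$.

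**Step 1: an explicit approximation to $\tilde\delta$.** Let $u=\hat M/|\hat M|$, $\Pi=I-uu^\top$ and $g=W^\top u$. The vector $g$ is standard Gaussian and independent of $\Pi W$. Rotate the columns of $W$ so that $g$ points along the first axis. This changes neither $\tilde\delta$, $\tilde\theta_V$ nor (5.5). We may therefore assume that

$$
W=[x,\ \Pi W'],\qquad x=G+(|g|-u^\top G)u,
$$

where $G\in\mathbb R^N$ and $W'\in\mathbb R^{N\times(q-1)}$ have independent standard Gaussian entries and are independent of each other and of $g$. Split $\theta$ into three parts corresponding to $V$, $x$ and $\Pi W'$.

Set $\delta_*=m+\sigma G$. Then $\|\delta_*\|_\infty=o_p(1)$, $|\delta_*|^2=O_p(q)$ and $\|\delta_*\|_4^2=O_p(\tau\sqrt N)$. Because $\sigma\sqrt q\,u=\tau\hat M$,

$$
\tilde\delta=\delta_*+z+U\vartheta,\qquad\vartheta=\tilde\theta-(\tau\hat b,\sigma,0),\qquad z=\sigma(|g|-\sqrt q-u^\top G)u,
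$$

and $|z|=O_p(\sigma)$.

**Step 2: the cancellation.** We claim that

$$
f(\delta_*)=f(m)+O_p(\sqrt q),\qquad F(\delta_*)=F(m)+O_p(\sqrt q),\qquad G^\top\nabla L(\delta_*)=\sigma d+O_p(\sqrt N).\tag{5.8}
$$

For smooth $\phi$ with derivatives of polynomial growth, the heat equation and the Gaussian Poincaré inequality give

$$
E\phi(\delta_*)-\phi(m)=\tfrac12\int_0^{\sigma^2}E\operatorname{tr}\nabla^2\phi(m+\sqrt t\,G)\,dt,\qquad\operatorname{Var}\phi(\delta_*)\le\sigma^2E|\nabla\phi(\delta_*)|^2.
$$

Since $\sigma^2\log N\to0$, every fixed exponential moment of $\|m+\sqrt t\,G\|_\infty$ is bounded for $t\le\sigma^2$. By Lemma 1,

$$
\operatorname{tr}\nabla^2f=-DR[v],\qquad\operatorname{tr}\nabla^2F=-DR[v]-D^2R[v,\delta].
$$

The two mean differences are therefore $O(\sigma^2K)=O(q/n)=O(1)$. By (5.1), the two variances are $O(\sigma^2N)=O(q)$. This proves the first two claims.

For the third, Gaussian integration by parts gives

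$$
E\,G^\top\nabla L(\delta_*)=\sigma E\operatorname{tr}\nabla^2L(\delta_*)=\sigma d+O(\sigma K).
$$

The gradient of this statistic in $G$ is $\nabla L(\delta_*)+\sigma\nabla^2L(\delta_*)G$, so its variance is $O(N)$. As $K=o(\sqrt N)$, (5.8) follows.

**Step 3: the correction $\vartheta$.** Put $y_*=\nabla L(\delta_*)$ and $a=\nabla F(\delta_*)$. By (5.3), in Euclidean norm,

$$
y_*=-\hat M+\sigma HG+O_p(\tau\sqrt N),\qquad a=\sigma BG+O_p(\tau\sqrt N).\tag{5.9}
$$

In particular $|\Pi y_*|$ and $|a|$ are $O_p(\sqrt q)$. We bound the three parts of $U^\top y_*$.

For the first part, $v^\top Hm=0$ implies $f(m)=O_p(|m|^2)$. So (5.8) gives

$$
V^\top y_*=O_p(N\tau^2+\sqrt q)=o_p(N\rho).
$$

For the second part, $u^\top y_*=-|\hat M|+O_p(\sigma+\tau\sqrt N)$ and $|g|-u^\top G=\sqrt q+O_p(1)$. Using (5.8) and $\sigma d=\sqrt q\,|\hat M|$, we obtain

$$
x^\top y_*=O_p(\sqrt N+N\tau^{3/2})=O_p(\sqrt N)+o_p(N\rho).
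$$

For the third part, $W'$ is independent of $y_*$, so $|W'^\top\Pi y_*|=O_p(q)$.

The score equations read $U^\top y_*+U^\top\bar H(z+U\vartheta)=0$, where now $\bar H$ is the average Hessian between $\delta_*$ and $\tilde\delta$. By Lemma 2, (5.2), (5.3) and (5.5),

$$
U^\top\bar HU=\operatorname{diag}(V^\top HV,\ dI_q)+o_p(N).
$$

Also $|U^\top\bar Hz|=O_p(\sqrt q)=o_p(N\rho)$. Hence the three parts of $\vartheta$ are

$$
\vartheta_V=o_p(\rho),\qquad\vartheta_x=O_p(N^{-1/2})+o_p(\rho),\qquad\vartheta'=-W'^\top\Pi y_*/d+o_p(\rho).\tag{5.10}
$$

The first relation gives $\tilde\theta_V=\tau b+o_p(\rho)$, which is part (iii).

**Step 4: evaluation of $F(\tilde\delta)$.** Expand $F$ to second order about $\delta_*$, with increment $z+U\vartheta$. By (5.2), $\operatorname{tr}B=O(K)$, so (5.5) gives

$$
U^\top BU=\operatorname{diag}(V^\top BV,\ 0)+o_p(N).
$$

We have $|\vartheta|=O_p(\rho)$, $\vartheta_V=o_p(\rho)$ and $|z|=o_p(\sqrt N\rho)$. Together with (5.3), these show that the second-order term is $o_p(N\rho^2)$.

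In the first-order term, $a^\top z=o_p(\sqrt N)$. From (5.9) and $G^\top BG=\operatorname{tr}B+O_p(\sqrt N)$, both $V^\top a$ and $x^\top a$ are $O_p(N\rho)$. Also $|W'^\top\Pi a|=O_p(q)$. Thus (5.10) gives

$$
a^\top U\vartheta=-d^{-1}(W'^\top\Pi a)^\top(W'^\top\Pi y_*)+o_p(N\rho^2+\sqrt N).
$$

Given $G$, the inner product on the right has mean $(q-1)a^\top\Pi y_*$ and standard deviation $O(\sqrt q\,|a||\Pi y_*|)=O_p(q^{3/2})$. By (5.9),

$$
a^\top\Pi y_*=\sigma^2G^\top B\Pi HG+o_p(q)=\tau\operatorname{tr}(BH)+o_p(q).
$$

Since $q^{3/2}/d=o_p(\sqrt N)$, we obtain

$$
a^\top U\vartheta=-\tau^2\operatorname{tr}(BH)+o_p(N\tau^2+\sqrt N).
$$

Finally, (5.3) and (5.8) give $F(\delta_*)=\tfrac12\tau^2\hat Q^\top B\hat Q+O_p(N\tau^3+\sqrt q)$. Adding the terms,

$$
F(\tilde\delta)=\tau^2\big\{\tfrac12\hat Q^\top B\hat Q-\operatorname{tr}(BH)\big\}+o_p(N\tau^2+\sqrt N).
$$

Part (iv) follows from (5.4), (5.7) and Lemma 3. ∎

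### 5.5 Proof of Proposition 1

Let $\varphi_t(V)=P(\Delta=1\mid V,X\ge t)$. Given $V$ and $X\ge t$, the residual $M$ has mean $-w\Lambda_0(t)$ and variance $\varphi_t$. Under the same conditioning, $\Lambda$ has mean $w\Lambda_0(t)+\varphi_t$. With $\chi_t=b^\top V-w\Lambda_0(t)$, it follows that

$$
b=A^{-1}\!\int\Lambda_0(t)\,\mathrm{Cov}_t(V,w)\,d\nu,\qquad
c=-b+\tfrac12A^{-1}\!\int\mathrm{Cov}_t\{V,\ (\chi_t-E_t\chi_t)^2-\varphi_t\}\,d\nu.\tag{5.11}
$$

The variable $w$ is a strictly increasing function of the nondegenerate variable $\beta_*^\top V$. Hence $\beta_*^\top Ab>0$.

If $C$ is independent of $V$, then $\varphi_t$ is a smooth nondecreasing function of $w$ alone. At $\beta_*=0$, the law of $V$ under $E_t$ is its marginal law. As $\beta_*\to0$, the variable $\chi_t-E_t\chi_t$ is $O(|\beta_*|)$, so its square contributes only $O(|\beta_*|^2)$. Expanding the other terms in (5.11) gives $c=-\kappa\beta_*+O(|\beta_*|^2)$, with

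$$
\kappa=\int\Big\{\Lambda_0(t)+\tfrac12\,\partial_w\varphi_t\big|_{w=1}\Big\}\,d\nu\Big/\int d\nu>0
$$

and $\nu$ evaluated at $\beta_*=0$.

Because $V$ is bounded and the denominators are locally bounded away from zero, $c$ is real analytic in $\beta_*$ on $\mathbb R^s$. It is not identically zero, so its zero set has Lebesgue measure zero. ∎

### 5.6 Proof of Proposition 2

Put $r=\sqrt{p/n}$, which is at most a negative power of $N$. In this proof, $\lesssim$ may also hide a factor $O_p(\log^kN)$ for a fixed $k$, uniformly in $i$.

Let $\theta_\iota$ be the Newton iterates for $\bar L(U\theta)$, started from the fit to the first subset. They agree with those of $\mathrm{DAC}_{\rm lin}$ as long as $\|U\theta_\iota\|_\infty<1$. Let $\theta_\iota^{(i)}$ be the iterates obtained with $W_i$ set to zero, starting from the corresponding minimizer in Section 5.2 for the first subset. We show by induction that, for each fixed $\iota$,

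$$
|\theta_\iota|+\|U\theta_\iota\|_\infty+\sqrt n\max_i|\theta_\iota-\theta_\iota^{(i)}|\lesssim r.\tag{5.12}
$$

For $\iota=0$, apply Lemma 2 to the first subset alone. Its oracle fit is within $O_p(n^{-1/2})$ of $\hat\beta_{\rm or}$. Rows $W_i$ outside that subset are independent of $\theta_0$, so (5.12) holds.

Assume (5.12) at step $\iota$. Write $\delta=U\theta_\iota$ and $\delta'=U^{(i)}\theta_\iota^{(i)}$, so that $|\delta-\delta'|\lesssim r\sqrt K$. Let $\varkappa$ and $\varkappa'$ be the two Newton increments, and put $h=U\varkappa$. Strong convexity gives $|\varkappa|\lesssim r$.

The vector $y'=\nabla\bar L(\delta)+\nabla^2\bar L(\delta)h$ satisfies $U^\top y'=0$ and $\|y'\|_\infty\lesssim1+\|h\|_\infty$. Subtracting the two Newton equations gives

$$
U^{(i)\top}\nabla^2\bar L(\delta')U^{(i)}(\varkappa-\varkappa')
=U^{(i)\top}\{\nabla\bar L(\delta')+\nabla^2\bar L(\delta')U^{(i)}\varkappa-y'\}+(U^{(i)}-U)^\top y'.
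$$

By (5.6), the vector in braces has norm $\lesssim|\delta-\delta'|(1+\|h\|_\infty)+\|h\|_\infty+r$. The last term has norm $\lesssim\sqrt p\,(1+\|h\|_\infty)$. Hence

$$
\sqrt n\,|\theta_{\iota+1}-\theta_{\iota+1}^{(i)}|\lesssim r+\|h\|_\infty.
$$

Since $\theta_{\iota+1}^{(i)}$ is independent of $W_i$ and $|W_i|\lesssim\sqrt p$, this gives $\|U\theta_{\iota+1}\|_\infty\lesssim r+r\|h\|_\infty$. As $h=U\theta_{\iota+1}-\delta$, the last term can be absorbed. So $\|h\|_\infty\lesssim r$, and (5.12) holds at step $\iota+1$.

By (5.12) and Lemma 2, the vector $\theta_\iota-\tilde\theta$ is within $\lesssim r/\sqrt n$ of $\theta_\iota^{(i)}-\theta^{(i)}$, which is independent of $W_i$. Therefore

$$
\|U(\theta_\iota-\tilde\theta)\|_\infty\lesssim|\theta_\iota-\tilde\theta|+r^2.
$$

The Newton error formula and (5.1) give

$$
|\theta_{\iota+1}-\tilde\theta|\lesssim\|U(\theta_\iota-\tilde\theta)\|_\infty\,|\theta_\iota-\tilde\theta|.
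$$

Starting from $|\theta_0-\tilde\theta|\lesssim r$, we obtain $|\theta_{\mathcal I}-\tilde\theta|\lesssim r^{2\mathcal I}=(p/n)^{\mathcal I}$. This is $o_p(N^{-1/2})$ even after the logarithmic factors.

By (5.1), replacing $\tilde\theta$ by $\theta_{\mathcal I}$ changes $\beta^\circ$, $\zeta$, $\tilde\theta_V$ and $\tilde\beta_{\mathcal A^c}$ by $o_p(N^{-1/2})$. It changes $\tilde\beta_{\mathcal A}$ and $\hat A_{\mathcal{AA}}$ by $o_p(1)$. The bounds in the proof of Lemma 3 therefore still hold, and so do the expansions in both theorems. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* **10**, 1100–1120.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory* **57**, 764–785.

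Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* **325**, 333–366.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Annals of Statistics* **39**, 3092–3120.

Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. *Journal of Physics A* **50**, 375001.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Lawless, J. F. and Singhal, K. (1978). Efficient screening of nonnormal regression models. *Biometrics* **34**, 318–327.

Leng, C. and Li, B. (2010). Least squares approximation with a diverging number of parameters. *Statistics & Probability Letters* **80**, 254–261.

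Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16**, 356–366.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* **116**, 14516–14525.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* **102**, 1039–1048.

Wang, Y., Palmer, N., Di, Q., Schwartz, J., Kohane, I. and Cai, T. (2018). A fast divide-and-conquer sparse Cox regression. arXiv:1804.00735.

Zhang, H. H. and Lu, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

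Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
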